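# Sharp limits on negative loss gaps in adversarially robust learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership attacks presume that a model fits its training points better than fresh ones. Adversarial training minimizes one loss and is usually evaluated with another, so this presumption may fail. Hayes (2020) reported a Gaussian setting in which the expected training loss of a robust model exceeds its expected test loss. We ask whether such a reversal is possible, and how large it can be.

We show that the reported instance comes from an incorrect formula for the robust minimizer, but that the phenomenon is real, and we find its exact worst case. For adversarially trained linear classifiers with a loss in $[0,1]$ and $n$ training points, the infimum of the expected loss gap is
$$-\kappa_n,\qquad \kappa_n=\frac1{2n}\sum_{k=1}^n\frac{n!}{(n-k)!\,n^k}\sim\sqrt{\frac{\pi}{8n}},$$
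at every positive radius. The bound does not depend on the dimension. It follows from a general fact about learners that minimize an increasing function of their training losses, over any model class. If a dataset is sorted by the loss of the trained model, then the training points lie, jointly, at least as far toward the easy end as a uniformly random subset. The proof is algebraic.

## 1 Introduction

A trained model is expected to favor its training set. The simplest membership attacks exploit this by declaring points of low loss to be members (Yeom et al. 2018; Sablayrolles et al. 2019). Hayes (2020) accordingly measures the privacy of adversarial training by the *loss gap*, the expected test loss minus the expected training loss, both on clean inputs. His Proposition 4 has a curious consequence: for a large perturbation radius the gap becomes negative, so that members look less familiar to the model than non-members.

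This cannot be dismissed on general grounds. Adversarial training (Madry et al. 2018) minimizes a worst-case loss, and adding a point to the training set can raise that point's clean loss. In high dimension, uniform convergence does not prevent this from happening to most training points at once. So how much worse can a robust model be on its training set than on test data?

Our answer has three parts.

1. **Training ranks.** For any learner that minimizes an increasing function of its training losses, the loss ranks of the members jointly dominate those of a random subset (Proposition 1). Hence the one-sided Dvoretzky–Kiefer–Wolfowitz inequality holds for the training losses of the *trained* model, with the same constant as for a fixed model and no complexity term (Proposition 3). A version holds for approximate minimizers (Proposition 4).
2. **Existence.** With the linear loss that Hayes studies, the loss gap is never negative. With any differentiable, strictly convex, decreasing loss, it can be negative at every training set size (Propositions 5 and 6).
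3. **The worst case.** For linear classifiers the infimum of the gap is exactly $-\kappa_n$. For classification error, this constant is attained asymptotically by Hayes's own training problem on suitable data (Proposition 7). For nonlinear models the clean error gap can approach $-1$ (Proposition 8).

## 2 Background

The closest work is Hayes (2020), who builds on the Gaussian analysis of Chen et al. (2020) and on the observation of Song et al. (2019) that robust models are often more exposed to membership attacks. That literature, like the study of robust overfitting by Rice et al. (2020), is mainly concerned with how large the gap can be. We study the other direction.

Three classical arguments bound the gap from below. First, the expected gap *in the loss being minimized* is nonnegative. This is the optimizer's curse (Smith and Winkler 2006), discussed in connection with adversarial training by Bennouna et al. (2023). Comparison with a population minimizer gives a high-probability version for the same loss. Second, adding a point to the training set cannot increase the minimized loss at that point. Observations of this kind are used by Kearns and Ron (1999). They concern one point at a time and compare different models. Neither argument applies to the clean loss of a robust model. Third, uniform convergence applies to any loss but pays for the model class. For the error of linear classifiers in $\mathbb R^d$ it gives order $\sqrt{d/n}$. To our knowledge, no dimension-free lower bound on the clean gap was known, nor any comparison for the joint law of the training losses of a general minimizer.

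Some hypothesis on the learner is needed. Koren et al. (2022) show that one pass of stochastic gradient descent on a convex problem can have training loss exceeding test loss by a constant. Steinke et al. (2023) prove a stochastic domination in the direction opposite to ours: differential privacy limits how much *better* than chance an attack can do.

Our proof adapts the exterior algebra method for set-pair inequalities, due to Lovász (1977), Frankl (1982) and Kalai (1984). Proposition 1 contains the skew Bollobás inequality of Frankl and Kalai as a special case, as we explain in Appendix A.

## 3 Membership inference and the ranks of training points

Fix an arbitrary pool of points $z_1,\dots,z_N$, a set of models $\Theta$, and a real-valued loss $\ell(\theta,z)$. The training set $S$ is a uniformly random $n$-element subset of $[N]=\{1,\dots,N\}$. This is the membership model of Sablayrolles et al. (2019) and Hayes (2020), conditioned on the pool and on the number of members.

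**Definition 3.1.** A learner $S\mapsto\theta_S$ is a *monotone minimizer* for $\ell$ if, for every $S$, the model $\theta_S$ minimizes
$$\Psi(\theta,S)=\Psi\big(\theta,(\ell(\theta,z_i))_{i\in S}\big)$$
over $\Theta$. Here $\Psi$ is a fixed real function that is symmetric and nondecreasing in the $n$ losses, and one of the following holds:

- (a) $\Psi$ is strictly increasing in each loss; or
- (b) $\theta_S$ is the first minimizer in a fixed total order on $\Theta$, as is the case when minimizers are unique.

A randomized learner qualifies if it does so conditionally on a seed independent of the data.

The dependence of $\Psi$ on $\theta$ is unrestricted. The definition covers empirical risk minimization over any class with any regularizer. Under (b), it covers minimization of the largest loss or of a quantile of the losses.

It also covers the Gibbs posterior, with density proportional to $e^{-\sum_{i\in S}\ell(\theta,z_i)}$ with respect to a prior. To sample from it, draw $\theta_1,\theta_2,\dots$ from the prior and the arrival times $\Gamma_1,\Gamma_2,\dots$ of a Poisson process, and minimize $\sum_{i\in S}\ell(\theta_k,z_i)+\log\Gamma_k$ over $k$ (Maddison et al. 2014).

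**Definition 3.2.** List $[N]$ in decreasing order of $\ell(\theta_S,z_i)$, breaking ties by decreasing index. The *training ranks* $\rho_1(S)<\dots<\rho_n(S)$ are the positions of the elements of $S$ in this list.

Thus position 1 holds the hardest point. The list itself changes with $S$, possibly completely. Nevertheless, we have the following. All proofs are in the appendices.

**Proposition 1.** *For every monotone minimizer there is a bijection $S\mapsto J(S)=\{J_1<\dots<J_n\}$ of the $n$-element subsets of $[N]$ such that*
$$\rho_k(S)\ge J_k(S)\qquad\text{for all }S\text{ and all }k.$$

Since $J(S)$ is uniformly distributed, the attack that flags the $j$ easiest points finds at least as many members as a coupled random guess, simultaneously for every $j$. A learner that ignores its data gives equality. For training and test sets of equal size we obtain an explicit bound.

**Proposition 2.** *Let $N=2n$. For every monotone minimizer and $1\le k\le n$,*
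$$\Pr\Big[\exists c:\ \#\{i\in S:\ell(\theta_S,z_i)\ge c\}-\#\{i\notin S:\ell(\theta_S,z_i)\ge c\}\ge k\Big]\le\frac{\binom{2n}{n+k}}{\binom{2n}{n}}\le e^{-k^2/(n+k)}.$$

Now let $z_1,\dots,z_n$ be i.i.d. from a distribution $P$. Let $\hat\theta$ be the output of a learner that is a monotone minimizer on almost every pool. We assume the learner and the loss are measurable. Define the fraction of the population that is at least as hard as the $i$th member,
$$p_i=\Pr_{z\sim P}\big[\ell(\hat\theta,z)\ge\ell(\hat\theta,z_i)\big].$$
For a nondecreasing $g:\mathbb R\to[0,1]$, define the realized gap
$$\hat r_g=\mathbb E_{z\sim P}\,g(\ell(\hat\theta,z))-\frac1n\sum_{i=1}^n g(\ell(\hat\theta,z_i)).$$
Let $W_g$ be the 1-Wasserstein distance between the test and training distributions of $g(\ell(\hat\theta,\cdot))$.

**Proposition 3.** *On an extension of the probability space there are independent uniform variables $U_1,\dots,U_n$ on $[0,1]$ with the following properties, where*
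$$D_n=\sup_{0\le\alpha\le1}\Big(\tfrac1n\#\{i:U_i\le\alpha\}-\alpha\Big).$$

1. *The order statistics satisfy $p_{(k)}\ge U_{(k)}$ for all $k$.*
2. *For all $g$ simultaneously, $\hat r_g\ge-D_n$.*
3. *For all $g$ simultaneously, $|\hat r_g|\le W_g\le\hat r_g+2D_n$.*

The variable $D_n$ is the one-sided Kolmogorov–Smirnov statistic. Birnbaum and Pyke (1958) showed that $\mathbb E D_n=\kappa_n$. Massart (1990) showed that $\Pr[D_n>t]\le e^{-2nt^2}$ whenever the right side is at most $1/2$.

For example, take any binary classifier that globally minimizes a regularized logistic loss, whatever its architecture. For $\beta\le1/2$, with probability at least $1-\beta$,
$$\text{training error}\le\text{test error}+\sqrt{\frac{\log(1/\beta)}{2n}}.$$

Item 3 supports the use of the loss gap as a measure of exposure to loss attacks. For a general learner, a zero expected gap can hide cancellation between different loss levels or different training sets. For a monotone minimizer and a fixed $g$, we have $\mathbb EW_g\le\mathbb E\hat r_g+2\kappa_n$. Consider an attack whose probability of guessing "member" is an $L$-Lipschitz function of $g(\ell(\hat\theta,z))$. Its true positive rate exceeds its false positive rate by at most $L(\mathbb E\hat r_g+2\kappa_n)$, even if that function is non-monotone and is chosen after seeing the model.

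Finally, exact minimization can be relaxed. Write $h$ for the binary entropy in nats.

**Proposition 4.** *Let $N=2n$. Suppose that, for every $S$, the model $\theta_S$ minimizes $\frac1n\sum_{i\in S}\ell(\theta,z_i)+R(\theta)$ to within $\eta$, where $R$ is any real function. Let $\Delta>0$ with $\Delta\ge2\eta$. With probability at least $1-\beta$, for all $c$,*
$$\frac{\#\{i\in S:\ell(\theta_S,z_i)\ge c+\Delta\}}n\le\frac{\#\{i\notin S:\ell(\theta_S,z_i)\ge c\}}n+\sqrt{4h(\eta/\Delta)+\frac{2\log(1/\beta)}n}.$$

## 4 Adversarial training can reverse the loss gap, but only slightly

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ be i.i.d. Fix a norm, a set $\Theta\subseteq\mathbb R^d$, a regularizer $R$ and a strictly decreasing margin loss $\varphi$. Adversarial training returns a minimizer $\hat\theta\in\Theta$, assumed to exist, of
$$\sum_{i=1}^n\max_{\|\delta_i\|\le\epsilon}\varphi\big(y_i\langle\theta,x_i+\delta_i\rangle\big)+R(\theta)=\sum_{i=1}^n\varphi\big(y_i\langle\theta,x_i\rangle-\epsilon\|\theta\|_*\big)+R(\theta),\tag{1}$$
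where $\|\cdot\|_*$ is the dual norm. With $(x,y)$ a fresh point, the loss gap is
$$r(n)=\mathbb E\Big[\varphi(y\langle\hat\theta,x\rangle)-\frac1n\sum_{i=1}^n\varphi(y_i\langle\hat\theta,x_i\rangle)\Big].$$
The *error gap* $r_{\rm err}(n)$ is defined in the same way, for the same $\hat\theta$, with $\mathbf 1\{t\le0\}$ in place of $\varphi(t)$.

We call the case $\Theta=[-\gamma,\gamma]^d$, $R=0$, $\|\cdot\|=\|\cdot\|_\infty$ the *box setting*. Hayes studies it with the linear loss $\varphi(t)=-t$. Put $u=\frac1n\sum_iy_ix_i$. Then (1) is $n\sum_j(\epsilon|\theta_j|-\theta_ju_j)$, so whenever $|u_j|\neq\epsilon$,
$$\hat\theta_j=\gamma\,\mathrm{sign}(u_j)\,\mathbf 1\{|u_j|>\epsilon\}.\tag{2}$$

We first record the cases in which a reversal is ruled out.

**Proposition 5.**

1. *If $\epsilon=0$ or $\varphi(t)=-t$, then $r(n)\ge0$ whenever the training and test losses are integrable.*
2. *In the box setting with the linear loss and independent $x_j\sim\mathcal N(y\mu,\sigma^2)$,*
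$$r(n)=\frac{d\gamma\sigma}{\sqrt{2\pi n}}\Big(e^{-\frac{n(\epsilon-\mu)^2}{2\sigma^2}}+e^{-\frac{n(\epsilon+\mu)^2}{2\sigma^2}}\Big).$$
3. *If $\epsilon=0$, then $\sum_{n=2}^{m}r_{\rm err}(n)\ge-1$ for every $m\ge2$.*

Hayes, following Chen et al., uses $\gamma\,\mathrm{sign}(u_j-\epsilon\,\mathrm{sign}(u_j))$ in place of (2). This is not a minimizer when $0<|u_j|<\epsilon$, and it is the source of his negative gap. His expression equals twice the true robust gap minus the standard gap. The correction therefore does not change which of the two models has the larger gap.

Although that example fails, nearby ones succeed.

**Proposition 6.** *Consider the box setting with $d=2$ and any $\gamma,\epsilon>0$.*

1. *For every differentiable, strictly convex, strictly decreasing $\varphi$, there is a distribution with $r(n)<0$ for all $n\ge1$.*
2. *Let $\varphi(t)=-t$. Let $yx$ be Gaussian with mean $(\mu_1,\epsilon)$, where $\mu_1>\epsilon$, standard deviations $(1,s)$ and correlation $\lambda\in(0,1)$. Put $v^2=1+2\lambda s+s^2$. Then*
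$$\lim_{n\to\infty}2\pi\sqrt n\;r_{\rm err}(n)=\frac{\lambda+s}{v}\,e^{-\frac{(\mu_1+\epsilon)^2}{2v^2}}-\lambda e^{-\frac{\mu_1^2}2},$$
*which is negative for small $s>0$.*

Both examples contain a feature whose strength is close to $\epsilon$. Its weight barely affects the robust loss, so sampling noise decides whether it is used, but it affects the clean loss considerably. The learner drops this feature when the sample happens to be hard, which is when it would help the training set most. In item 2 the sum $\sum_n r_{\rm err}(n)$ diverges to $-\infty$. By Proposition 5, standard training cannot do this.

The objective (1) is strictly increasing in each clean linear loss $-y_i\langle\theta,x_i\rangle$. So Section 3 applies to the clean loss, and the resulting bound is exact.

**Proposition 7.** *Fix $n\ge1$ and $\epsilon>0$.*

1. *The infimum of $r(n)$ over all dimensions, distributions, norms, sets $\Theta$, regularizers and strictly decreasing $\varphi:\mathbb R\to[0,1]$ equals $-\kappa_n$.*
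2. *For every strictly decreasing $\varphi$, bounded or not, $r_{\rm err}(n)\ge-\kappa_n$. In the box setting with the linear loss and $n\ge3$, there are a dimension and a distribution for which*
$$r_{\rm err}(n)\le-\kappa_n+\frac{\lceil\log n\rceil+2}{n}.$$

The first values are $\kappa_1=1/2$, $\kappa_2=3/8$ and $\kappa_3=17/54$.

The lower bounds use linearity only to ensure that, for each model, the training objective is increasing in the clean losses. They therefore also hold for any binary classifier trained on margins reduced by $\epsilon$ times a Lipschitz bound, as in Tsuzuku et al. (2018). For exact adversarial training of an arbitrary model, Section 3 applies to the *robust* loss. It need not apply to the clean loss.

**Proposition 8.** *For all $n$, $\epsilon>0$ and $\beta>0$, there is a regularized adversarial training problem for nonlinear classifiers on $\mathbb R$, convex in the parameters, whose unique minimizer always has clean training error $1$ and clean test error at most $\beta$.*

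## 5 Conclusion

Our results concern exact and approximate global minimizers. They say nothing about training procedures that stop far from a global minimum. The distributions attaining the constant in Proposition 7 are high-dimensional and depend on $n$, although a fixed Gaussian distribution in the plane already attains the order $n^{-1/2}$ for the error gap.

Within this scope, the question raised by Hayes's example has a complete answer. An adversarially trained linear classifier can fit its training set worse than test data, by at most $\kappa_n$ in expectation, and this constant is best possible. The reason has nothing to do with dimension or capacity. Minimizing an increasing function of the losses forces the training points, as a set, to rank at least as well as a random subset.

## A Deferred proofs: Membership inference and the ranks of training points

We condition on the learner's seed throughout, and begin with a combinatorial lemma.

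Let $\mathcal F$ be a family of $n$-element subsets of $[N]$. Suppose each $S\in\mathcal F$ comes with its own listing of $[N]$. Write $\mathrm{pos}_S(i)$ for the position of $i$ in that listing, and $\rho_1(S)<\dots<\rho_n(S)$ for the positions of the elements of $S$. For distinct $S,T\in\mathcal F$, write $S\to T$ if the elements of $T$ can be enumerated as $t_1,\dots,t_n$ with $\mathrm{pos}_S(t_k)\ge\rho_k(S)$ for all $k$.

**Lemma A.** *If $\to$ has no directed cycle, then there is an injection $J$ from $\mathcal F$ into the $n$-element subsets of $[N]$ with $J_k(S)\le\rho_k(S)$ for all $S$ and $k$.*

*Proof.* For $S\in\mathcal F$ and $k\in[n]$, define the polynomial
$$q_{S,k}(t)=\prod_{i:\ \mathrm{pos}_S(i)<\rho_k(S)}(t-i).$$
It has degree $\rho_k(S)-1$. For $t\in[N]$, it is nonzero exactly when $\mathrm{pos}_S(t)\ge\rho_k(S)$. Define an $\mathcal F\times\mathcal F$ matrix by
$$A(S,T)=\det\big[q_{S,k}(t)\big]_{k\in[n],\,t\in T},$$
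where sets are read in increasing order.

If $A(S,T)\ne0$, then some term in the permutation expansion of this determinant is nonzero, so $T=S$ or $S\to T$. If $T=S$, ordering the columns by $\mathrm{pos}_S$ gives a triangular matrix with nonzero diagonal, so $A(S,S)\neq0$. Because $\to$ is acyclic, $A$ is triangular in a topological order of $\mathcal F$. Hence $A$ is invertible.

Now expand $q_{S,k}(t)=\sum_{j=1}^Nc^S_{kj}t^{j-1}$, where $c^S_{kj}=0$ for $j>\rho_k(S)$. The Cauchy–Binet formula gives $A=CM$, where, for $n$-element sets $J\subseteq[N]$,
$$C(S,J)=\det\big[c^S_{kj}\big]_{k\in[n],\,j\in J},\qquad M(J,T)=\det\big[t^{j-1}\big]_{j\in J,\,t\in T}.$$
So $C$ has full row rank and contains a nonsingular $|\mathcal F|\times|\mathcal F|$ submatrix. A nonzero term in the determinant of this submatrix gives an injection $S\mapsto J(S)$ with $C(S,J(S))\neq0$ for all $S$.

In turn, a nonzero term in the determinant $C(S,J(S))$ enumerates $J(S)$ as $j_1,\dots,j_n$ with $j_k\le\rho_k(S)$. Then $j_1,\dots,j_k$ are $k$ distinct elements of $J(S)$, all at most $\rho_k(S)$. Thus $J_k(S)\le\rho_k(S)$. ∎

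**Proof of Proposition 1.** Take $\mathcal F$ to be all $n$-element subsets, with the listings of Definition 3.2. An injection of $\mathcal F$ into itself is a bijection, so it suffices to show that $\to$ is acyclic.

Let $V(S)=\Psi(\theta_S,S)$. Suppose $S\to T$, with enumeration $t_1,\dots,t_n$, and let $s_k$ be the element of $S$ at position $\rho_k(S)$. In the lexicographic order,
$$\big(\ell(\theta_S,z_{t_k}),\,t_k\big)\le\big(\ell(\theta_S,z_{s_k}),\,s_k\big)\quad\text{for all }k,\text{ strictly for some }k.\tag{3}$$
By minimality of $\theta_T$, and by symmetry and monotonicity of $\Psi$,
$$V(T)\le\Psi(\theta_S,T)\le\Psi(\theta_S,S)=V(S).\tag{4}$$
Along a directed cycle, every inequality in (4) must therefore be an equality.

In case (a), equality forces $\ell(\theta_S,z_{t_k})=\ell(\theta_S,z_{s_k})$ for all $k$. By (3), the sum of the indices then strictly decreases along each arrow of the cycle, which is impossible.

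In case (b), equality shows that $\theta_S$ also minimizes $\Psi(\cdot,T)$, so $\theta_T$ is no later than $\theta_S$ in the fixed order. All sets on the cycle thus have the same model $\theta$. By (3), the pair $\big(\sum_{i\in S}\ell(\theta,z_i),\sum_{i\in S}i\big)$ strictly decreases lexicographically along each arrow, which is again impossible. ∎

*Remark.* Suppose that $|A_i|=n$, $|B_i|=b$ and $A_i\cap B_i=\emptyset$ for $i\le m$, and that $A_i\cap B_j\ne\emptyset$ for $j<i$. Give model $j$ a very large loss on $B_j$, loss 1 on $A_j$, loss 0 elsewhere, and regularizer $(n+1)j$. On the training set $A_i$, total loss plus regularizer is minimized by model $i$, so $\rho_n(A_i)=n+b$. The sets $A_i$ are distinct, and Proposition 1 gives $m\le\binom{n+b}{n}$. This is the skew Bollobás inequality.

**Proof of Proposition 2.** The points with loss at least $c$ occupy the first $j$ positions, for some $j$. The number of members among them is $\#\{k:\rho_k(S)\le j\}\le|J(S)\cap[j]|$. The difference in the statement is therefore at most
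$$X(J(S)),\qquad\text{where }X(J)=\max_{0\le j\le2n}\big(2|J\cap[j]|-j\big).$$
For uniform $J$, this is the maximum of a simple random walk of length $2n$ conditioned to end at zero. The reflection principle gives
$$\Pr[X(J)\ge k]=\frac{\binom{2n}{n+k}}{\binom{2n}n}=\prod_{i=1}^k\Big(1-\frac k{n+i}\Big)\le e^{-k^2/(n+k)}.\tag{5}$$
∎

**Proof of Proposition 3.** Draw a pool of $N$ i.i.d. points and an independent uniform $S$. The training sample, read in index order, has law $P^n$, and the other $N-n$ points are independent of it. Choose the bijection of Proposition 1 as a function of the finite table $(\rho_k(T))_{k,T}$, so that it is measurable. Then $J(S)$ is uniform, and $(J_k/N)_{k\le n}$ converges in law to the order statistics of $n$ uniform variables as $N\to\infty$.

The member at position $\rho_k$ has the $k$th largest training loss, so its value of $p_i$ is $p_{(k)}$. Let $B_k$ be the number of non-members with at least that loss. Then $J_k\le\rho_k\le n+B_k$. Given the training sample, $B_k$ is binomial with parameters $N-n$ and $p_{(k)}$. Hence $\Pr[J_k/N>p_{(k)}+\alpha]\to0$ for every $\alpha>0$.

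The law of $(p_{(k)})_k$ does not depend on $N$. So any subsequential weak limit of $(p_{(k)},J_k/N)_k$ in $[0,1]^{2n}$ couples $(p_{(k)})_k$ with uniform order statistics that lie below it. Sample these order statistics from their conditional law given $(p_{(k)})_k$, and permute them at random, to obtain $U_1,\dots,U_n$. This proves item 1.

Fix $g$ and $c\in[0,1]$. Let $\alpha(c)$ and $\hat\alpha(c)$ be the test and training frequencies of the event $g(\ell(\hat\theta,z))>c$. If $z_i$ lies in this event, so does every point with at least its loss, and thus $p_i\le\alpha(c)$. By item 1,
$$\hat\alpha(c)\le\tfrac1n\#\{i:U_i\le\alpha(c)\}\le\alpha(c)+D_n.$$
We have $\hat r_g=\int_0^1(\alpha-\hat\alpha)\,dc$ and $W_g=\int_0^1|\alpha-\hat\alpha|\,dc$. Item 2 follows at once, and item 3 follows from $|a|=a+2\max(-a,0)$. ∎

**Proof of Proposition 4.** For each $S$, list $[N]$ in decreasing order of $\ell(\theta_S,z_i)-\Delta\mathbf 1\{i\in S\}$. Let $V(S)$ be the infimum of the objective. If $S\to T$, comparing the sums of these modified losses over $T$ and $S$ gives
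$$\sum_{i\in T}\ell(\theta_S,z_i)\le\sum_{i\in S}\ell(\theta_S,z_i)-\Delta|S\setminus T|.$$
So $V(T)\le V(S)+\eta-\Delta|S\setminus T|/n$. This is less than $V(S)$ whenever $|S\setminus T|>m:=\lfloor n\eta/\Delta\rfloor$.

Color the $n$-element sets greedily, so that distinct sets with $|S\setminus T|\le m$ receive different colors. The number of colors needed is
$$\chi\le\sum_{j=0}^m\binom nj^2\le e^{2nh(\eta/\Delta)}.$$
Within a color class, $V$ strictly decreases along arrows, so Lemma A applies to each class. We obtain a map $J$, at most $\chi$-to-one, with $J_k(S)\le\rho_k(S)$.

The points with modified loss at least $c$ are the members with loss at least $c+\Delta$ and the non-members with loss at least $c$. As in the proof of Proposition 2, the first count exceeds the second by at most $X(J(S))$. By (5), and since $X\le n$, we have $\Pr[X(J(S))\ge t]\le\chi e^{-t^2/(2n)}$ for all $t>0$. Take $t^2=4n^2h(\eta/\Delta)+2n\log(1/\beta)$. ∎

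## B Deferred proofs: Adversarial training can reverse the loss gap, but only slightly

In the linear examples we specify the law of $w=yx$, and take $y$ to be an independent uniform sign. We call $\langle\theta,w\rangle$ the clean margin and $\langle\theta,w\rangle-\epsilon\|\theta\|_*$ the robust margin.

**Proof of Proposition 5.** (1) In both cases, the objective is the clean training loss $L_S(\theta)$ plus a function of $\theta$ alone. Let $S'$ be an independent sample with minimizer $\hat\theta'$. Adding the two optimality inequalities cancels that function:
$$L_S(\hat\theta)+L_{S'}(\hat\theta')\le L_S(\hat\theta')+L_{S'}(\hat\theta).$$
Taking expectations gives $r(n)\ge0$.

(2) Here $r(n)=\sum_j\mathbb E[\hat\theta_j(u_j-\mu)]$ with $u_j\sim\mathcal N(\mu,\sigma^2/n)$. Substitute (2), and apply the following identity at $c=\pm\epsilon$:
$$\mathbb E[(u_j-\mu)\mathbf 1\{u_j>c\}]=-\mathbb E[(u_j-\mu)\mathbf 1\{u_j<c\}]=\frac{\sigma}{\sqrt{2\pi n}}e^{-\frac{n(c-\mu)^2}{2\sigma^2}}.$$

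(3) Let $\hat\theta^{-i}$ be trained without the $i$th point. Adding the optimality inequalities for $\hat\theta$ and $\hat\theta^{-i}$ gives $\varphi(\langle\hat\theta,w_i\rangle)\le\varphi(\langle\hat\theta^{-i},w_i\rangle)$. Thus $\langle\hat\theta,w_i\rangle\ge\langle\hat\theta^{-i},w_i\rangle$. If $E_n$ is the expected test error at size $n$, the expected training error is then at most $E_{n-1}$. So $r_{\rm err}(n)\ge E_n-E_{n-1}$, and the sum telescopes. ∎

**Proof of Proposition 6.** (1) For $0<\zeta<\epsilon$, let $w$ be uniform on the two points $(2\epsilon,\epsilon-\zeta)$ and $(3\epsilon,\epsilon+\zeta)$. Let $q$ be the sample frequency of the second point.

All features are positive, so replacing a negative weight by zero increases both robust margins. For $\theta\ge0$, these margins are $\epsilon\theta_1-\zeta\theta_2$ and $2\epsilon\theta_1+\zeta\theta_2$. Hence $\hat\theta=(\gamma,t(q))$, where $t(q)$ is the unique minimizer on $[0,\gamma]$ of
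$$(1-q)\,\varphi(\gamma\epsilon-\zeta t)+q\,\varphi(2\gamma\epsilon+\zeta t).$$
Since $\varphi'<0$, the derivative of this expression in $t$ is decreasing in $q$, positive at $q=0$ and negative at $q=1$. So $t(q)$ is nondecreasing, with $t(0)=0$ and $t(1)=\gamma$.

The clean loss of the first point minus that of the second is
$$\Lambda(t)=\varphi\big(2\gamma\epsilon+(\epsilon-\zeta)t\big)-\varphi\big(3\gamma\epsilon+(\epsilon+\zeta)t\big).$$
At $\zeta=0$, strict convexity gives $\Lambda'<0$ on $[0,\gamma]$. As $\varphi'$ is continuous, this persists for some $\zeta>0$ that does not depend on $n$. With $q'$ an independent copy of $q$,
$$r(n)=\mathbb E\big[(q-\tfrac12)\Lambda(t(q))\big]=\tfrac12\,\mathbb E\big[(q-q')\big(\Lambda(t(q))-\Lambda(t(q'))\big)\big].$$
The last integrand is nonpositive. It is negative when $\{q,q'\}=\{0,1\}$, which has positive probability.

(2) By (2), outside an event of exponentially small probability, $\hat\theta=\gamma(1,\mathbf 1\{Z>0\})$, where $Z=\sqrt n(u_2-\epsilon)/s$ is standard normal. For a standard bivariate normal pair $(X,Z)$ with correlation $c\to0$ and fixed $b$,
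$$\Pr[X\le-b,\ \pm Z>0]=\tfrac12\Pr[X\le-b]\mp\frac c{2\pi}e^{-b^2/2}+o(c).$$
This holds because the derivative of the bivariate distribution function with respect to $c$ is the bivariate density.

On $Z>0$, a point is misclassified when the sum of its two coordinates is nonpositive. Here $b=(\mu_1+\epsilon)/v$, and a training point has $c=(\lambda+s)/(v\sqrt n)$. On $Z<0$, a point is misclassified when its first coordinate is nonpositive. Here $b=\mu_1$, and a training point has $c=\lambda/\sqrt n$. A test point has $c=0$ in both cases. Subtracting the training error from the test error gives the limit. As $s\to0$, the limit tends to $\lambda(e^{-(\mu_1+\epsilon)^2/2}-e^{-\mu_1^2/2})<0$. ∎

**Proof of Proposition 7.** *Lower bounds.* By (1), adversarial training is a monotone minimizer of type (a) for $\ell(\theta,(x,y))=-y\langle\theta,x\rangle$. Apply item 2 of Proposition 3 with $g(t)=\varphi(-t)$ or $g(t)=\mathbf 1\{t\ge0\}$, and use $\mathbb ED_n=\kappa_n$.

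*A construction.* We make the learner place its decision threshold where the training set looks worst. Fix integers $1\le K'\le K$. Each point will be $w(a)$, where $a$ is uniform on $[K]$. Let $\hat F(t)=\frac1n\#\{i:a_i\le t\}$, and let $t^*$ be the smallest maximizer of $\hat F(t)-t/K$ over $t\in\{0,\dots,K'\}$.

Write $a_i=\lceil KU_i\rceil$ with $U_i$ independent and uniform, and define $D_n$ from these variables. In the supremum defining $D_n$, rounding $\alpha\le K'/K$ up to a multiple of $1/K$ costs at most $1/K$. Values $\alpha>K'/K$ contribute at most $1-K'/K$. Since $\hat F(t^*)-t^*/K\ge0$, it follows that
$$\hat F(t^*)-\frac{t^*}K\ge D_n-\frac{\max(1,K-K')}K.\tag{6}$$

The statistic $H=\frac1n\sum_i(n+1)^{a_i}$ determines the histogram of the sample, and hence $t^*$. Let $H_0<\dots<H_M$ be its possible values, and let $t_0,\dots,t_M$ be the corresponding values of $t^*$. For each $k\in[M]$, choose $c_k\in(H_{k-1},H_k)$ and form $|t_k-t_{k-1}|$ copies of the function
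$$a\mapsto\mathrm{sign}(t_{k-1}-t_k)\big((n+1)^a-c_k\big).$$
Call all these functions $f_2,\dots,f_d$. Their sample means are never zero. Say that $j$ is *active* if the sample mean of $f_j$ is positive. When $H$ moves from $H_{k-1}$ to $H_k$, the number of active indices changes by $t_{k-1}-t_k$. So this number always equals $C-t^*$, for a fixed integer $C$.

Choose $\zeta>0$ with $\zeta\sum_{j\ge2}\max_a|f_j(a)|<\epsilon/2$, and set
$$w_1(a)=\epsilon\big(a-C-\tfrac12\big),\qquad w_j(a)=\epsilon+\zeta f_j(a)\quad(j\ge2).$$
Let $\theta^*_1=\gamma$ and $\theta^*_j=\gamma\mathbf 1\{j\text{ is active}\}$ for $j\ge2$. Then
$$\Big|\langle\theta^*,w(a)\rangle-\gamma\epsilon\big(a-t^*-\tfrac12\big)\Big|<\frac{\gamma\epsilon}2.$$
Thus $\theta^*$ misclassifies exactly the points with $a\le t^*$. Its training error minus its test error is the left side of (6).

*Sharpness in item 1.* Take $K'=K$, $\Theta=\{\gamma\}\times[0,\gamma]^{d-1}$, $R=0$ and $\ell_\infty$ perturbations. The robust margin of $w(a)$ is
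$$\gamma\epsilon\big(a-C-\tfrac32\big)+\zeta\sum_{j\ge2}\theta_jf_j(a),$$
and its sign does not depend on $\theta\in\Theta$. For $0<\beta<1$, let
$$\varphi(t)=(1-\beta)\mathbf 1\{t\le0\}+\beta\psi(t),$$
where $\psi:\mathbb R\to[0,1]$ is strictly decreasing and is affine on an interval containing all these robust margins.

The objective (1) is then a constant minus a positive multiple of $\sum_{j\ge2}\theta_j\sum_if_j(a_i)$. Its unique minimizer is $\theta^*$. By (6),
$$r(n)\le-(1-\beta)(\kappa_n-1/K)+\beta.$$
Let $K\to\infty$ and $\beta\to0$.

*Sharpness in item 2.* Take $K=n$ and $K'=n-\lceil\log n\rceil$. For $a>K'$, replace $w_1(a)$ by a positive constant so large that a single such training point forces $u_1>\epsilon$. The sample contains such a point except with probability $(K'/K)^n\le1/n$.

When it does, (2) gives $\hat\theta=\theta^*$. Indeed, for $j\ge2$ the mean $u_j$ is positive, and it exceeds $\epsilon$ exactly when $j$ is active. The modified points are classified correctly, so $\theta^*$ still misclassifies exactly those with $a\le t^*$. By (6), training error minus test error is at least $D_n-\lceil\log n\rceil/n$. On the exceptional event it is at least $-1\ge D_n-2$. Taking expectations completes the proof. ∎

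**Proof of Proposition 8.** Take an integer $K\ge n/\beta$. Let the input be uniform on the points $x_k=4\epsilon k$, $k\in[K]$, with any fixed labels $y_k$. Let $k(x)$ index a nearest such point to $x$. For $\theta\in[0,1]^K$, classify by the sign of
$$f_\theta(x)=y_{k(x)}\Big[(1-\theta_{k(x)})\big(2\cos(\pi x/\epsilon)-1\big)-\theta_{k(x)}\Big].$$
At $x_k$ the clean margin is $1-2\theta_k$, and the smallest margin over perturbations of size at most $\epsilon$ is $2\theta_k-3$.

Train with the linear loss and the regularizer $\|\theta\|_1$. If $x_k$ occurs $n_k$ times in the sample, the objective is $3n+\sum_k(1-2n_k)\theta_k$. Its unique minimizer is $\theta_k=\mathbf 1\{n_k\ge1\}$. This model misclassifies exactly the inputs that occur in the training set, so its training error is $1$ and its test error is at most $n/K\le\beta$. ∎
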